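\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\strings}{\{0,1\}^*}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Independence Properties of Unbounded\\ Kolmogorov-Loveland Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive Kolmogorov-Loveland selection rule splits a binary sequence $A$
into the selected bits $Q^*$ and the remaining bits $N$; we assume both are
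infinite. Kautz proved that if $A$ is Martin-L\"of random and the rule is
bounded, then $N$ is Martin-L\"of random relative to $Q^*$. For Martin-L\"of
random $A$ we prove a bound on the randomness deficiency of $N$ relative to
$Q^*$ which holds for \emph{every} rule and gives Kautz's theorem in the
bounded case.

Suppose the rule never selects to the left of a bit it has examined and
rejected, as when $Q^*$ lists the answers received by an oracle machine with
no time bound. Then the first $n$ bits of $N$ have deficiency at most
$\log(\ell_n+1)+O(1)$, where $\ell_n$ counts the selections to the left of the
$n$th bit that violate boundedness. For such rules $N$ is Martin-L\"of random
relative to $Q^*$ whenever $A$ is computably random relative to $0'$, and
$k$-random relative to $Q^*$ whenever $A$ is $k$-random and $k\ge2$. The
logarithmic bound cannot be lowered by a recursive order function of $\ell_n$,
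and Schnorr randomness relative to $0'$ does not suffice for independence.
Without the restriction on the order of selections, every Martin-L\"of random
sequence admits a rule with $N=Q^*$.
\end{abstract}

\section{Introduction}

Suppose some tosses are removed from the record of a fair coin, by a procedure
which decides on each toss before seeing it. One expects that what remains is
still random, and that the removed tosses say nothing about it. Von Mises based
his notion of randomness on the behavior of the removed part. Church required
the procedure to be recursive, and Kolmogorov and Loveland allowed it to visit
the positions in any order (see \cite{USS}). For a Martin-L\"of random sequence
$A$ the removed part $Q^*$ causes no difficulty: if infinite, it is again
random. Our subject is the sequence $N$ of bits left behind, read in their
original order. Throughout this introduction rules are recursive and both
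$Q^*$ and $N$ are infinite.

Van Lambalgen \cite{vL} treated relative randomness as a form of independence,
and the theorem named after him shows that the even and odd bits of a random
sequence are independent. Kautz \cite{Kautz} asked for which selection rules
$N$ is independent of $Q^*$, and proved that it is for \emph{bounded} rules.
Such a rule maintains a nondecreasing threshold tending to infinity, and
selects an examined position exactly when the position is at or above the
threshold. Kautz and Miltersen \cite{KM} applied this to the queries of
time-bounded machines, to show that NP does not have $p$-measure zero relative
to a random oracle.

The bounded case can now be viewed as a combination of van Lambalgen's theorem
with conservation of randomness under the recursive map
$A\mapsto Q^*\oplus N$; Petrovi\'c \cite[Proposition 1]{Pet} argues in this way
for certain monotonic rules. Takahashi \cite{Tak} extended van Lambalgen's
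theorem to computable joint distributions whose conditional distribution is
computable from the condition, and Bauwens \cite{Bau} showed that the last
hypothesis cannot be dropped; see the survey \cite{BST}. These results do not
settle the case of unbounded rules, for two reasons. First, a rule may return
to a position arbitrarily \emph{late}. Then neither the map nor the conditional
distribution need be computable, a phenomenon which underlies the one-way
functions of Barmpalias and Zhang \cite{BZ}. Second, a rule may select a
position to the left of a bit which it has already seen and rejected. Such a
\emph{crossing} moves a known bit to a new place in $N$, so $N$ need not even
be uniformly distributed.

Our main result, Theorem \ref{main}, applies to all rules and measures the cost
of each of these effects. Let $\ell_n$ and $r_n$ be the numbers of late
selections and of crossings which affect the first $n$ bits of $N$
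(Definition \ref{disorder}). If $A$ is Martin-L\"of random, then the prefix-free
complexity of these bits relative to $Q^*$ satisfies
\begin{equation}\label{numeric}
K^{Q^*}(N\res n)\ \ge\ n-\log(\ell_n+1)-\log\binom{n+r_n}{r_n}
-2\log(r_n+1)-O(1).
\end{equation}
For a bounded rule $\ell_n=r_n=0$, and this is Kautz's theorem. If $A$ is
computably random relative to $0'$, the term in $\ell_n$ can be omitted. For
such $A$, therefore, independence holds for every rule which makes only finitely
many crossings. This covers oracle machines with no time bound, and all rules
obtained from Kautz's definition by dropping the requirement that the threshold
tend to infinity. For the same rules and $k\ge2$, if $A$ is $k$-random then $N$
is $k$-random relative to $Q^*$.

Section \ref{limits} shows that little more can be said in these terms. The term
$\log(\ell_n+1)$ cannot be lowered by any recursive, nondecreasing, unbounded
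function of $\ell_n$. Computable randomness relative to $0'$ cannot be weakened
to Schnorr randomness relative to $0'$. The coefficient of the binomial term
cannot be reduced. Finally, when crossings are unrestricted, every Martin-L\"of
random sequence can be split so that $N$ and $Q^*$ are the same sequence.
It was already known that a noncomputable set of positions of low arithmetical
complexity can carry a nonrandom subsequence of a random sequence; see Merkle,
Stephan, Teutsch, Wang and Yang \cite{MSTWY} for r.e.\ sets. The purpose of our
examples is to match the positive results. Techniques taken from other work are
credited where they are used.

\section{Preliminaries}

We mostly use the notation of \cite{Kautz}, and refer to \cite{DH} for
background. Positions are numbered from $0$. For a string or infinite sequence
$X$, the bit in position $z$ is $X[z]$, and $X\res n=X[0..n-1]$. The empty
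string is $\lambda$, the length of $\sigma$ is $|\sigma|$, and
$\sigma\sqsubseteq X$ means that $\sigma$ is an initial segment of $X$. The class
of infinite extensions of $\sigma$ is $\Ext(\sigma)$, and $\Pr$ is the uniform
measure. Logarithms are to base $2$. An \emph{order} is a nondecreasing unbounded
function from $\NN$ to $\NN$.

The join of $X$ and $Z$ is $X\oplus Z$, the jump of $Z$ is $Z'$, and its $k$th
jump is $Z^{(k)}$. We write $\Sigma^Z_k$ and $\Pi^Z_k$ for the arithmetical
classes of sequences relative to $Z$. The measure of a $\Sigma^Z_1$-class is
uniformly computable from $Z'$. By inclusion and exclusion, so is the measure of
a finite Boolean combination of such classes.

Finite sets and tuples are identified with their codes. We write $K^W$ for
prefix-free complexity relative to $W$, defined by a universal oracle machine
$U$ whose domain is prefix-free for every oracle. We write $C(a\mid n)$ for the
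plain complexity of $a$ given $n$. The relation $C(a\mid n)<d$ is r.e., and for
each $n$ and each integer $d$ it holds for fewer than $2^d$ objects $a$.

\section{Effective Tests and Martingales}

We need several grades of randomness. A \emph{martingale} is a function
$d:\strings\to[0,\infty)$ with $2d(\alpha)=d(\alpha0)+d(\alpha1)$. Every finite
measure $\nu$ gives a martingale $d(\alpha)=2^{|\alpha|}\nu(\Ext(\alpha))$. By
Ville's inequality, the class of sequences along which $d$ ever reaches $x>0$
has measure at most $d(\lambda)/x$.

\begin{definition}
A sequence $A$ is \emph{$k$-random relative to $W$} if it lies in no
intersection $\bigcap_c\mathcal S_c$ of uniformly $\Sigma^W_k$-classes with
$\Pr(\mathcal S_c)\le2^{-c}$. The case $k=1$ is Martin-L\"of randomness.
It is \emph{computably random relative to $W$} if every $W$-computable
martingale is bounded along $A$. It is \emph{Schnorr random relative to $W$} if
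there are no $W$-computable martingale $d$ and $W$-recursive order $h$ such
that $d(A\res m)\ge h(m)$ for infinitely many $m$.
\end{definition}

The following facts are standard. For (i) and (ii) see \cite{DH}; (iii) and (iv)
are Lemma 3.5 and Theorem 3.8 of \cite{Kautz}.

\begin{theorem}\label{facts}
\begin{enumerate}
\item[(i)] $A$ is $1$-random relative to $W$ if and only if
$K^W(A\res n)\ge n-O(1)$.
\item[(ii)] Each of these properties implies the next: $2$-random relative to
$W$; computably random relative to $W'$; Schnorr random relative to $W'$;
$1$-random relative to $W$.
\item[(iii)] $A$ is $k$-random relative to $W$ if and only if it is $1$-random
relative to $W^{(k-1)}$.
\item[(iv)] If $A$ is $k$-random, then $A^{(k-1)}\equiv_T A\oplus0^{(k-1)}$.
\end{enumerate}
\end{theorem}

In view of (i), we call $n-K^W(A\res n)$ the \emph{deficiency} of $A\res n$
relative to $W$. We also use a weak form of the known fact that an effectively
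closed class has upper density one at each of its random members
(see \cite{BHMN}).

\begin{lemma}\label{density}
If $A$ is $1$-random relative to $Z$ and lies in a $\Pi^Z_1$-class $\PP$, then
$\Pr(\PP\cap\Ext(\alpha))\ge2^{-|\alpha|-1}$ for some $\alpha\sqsubseteq A$.
\end{lemma}

\begin{proof}
Define prefix-free sets $V_c$, uniformly r.e.\ in $Z$, starting with
$V_0=\{\lambda\}$. For each $\alpha\in V_c$, wait until the clopen approximation
to $\PP\cap\Ext(\alpha)$ has measure less than $2^{-|\alpha|-1}$. If this
happens, put into $V_{c+1}$ a finite prefix-free set of extensions of $\alpha$
generating that approximation. The open class generated by $V_c$ has measure at
most $2^{-c}$. If the conclusion failed, $A$ would have an initial segment in
every $V_c$.
\end{proof}

\section{Independence for arbitrary place selections}

A selection rule reads the bits of a sequence one at a time. On the basis of the
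bits read so far it chooses a new position, and declares whether the bit there is
to be taken out. Only then does it see the bit. It is convenient to define the
outcome also when the process stops.

\begin{definition}\label{rule}
A \emph{Kolmogorov-Loveland place selection recursive in $Z$}, or briefly a
\emph{rule}, is a pair of partial $Z$-recursive functions $F:\strings\to\NN$ and
$G:\strings\to\{0,1\}$. Its \emph{run} on $X$ starts with the history
$\xi_0=\lambda$. At step $j$ it \emph{examines} the position $z=F(\xi_j)$, which
it \emph{selects} if $G(\xi_j)=1$ and \emph{rejects} if $G(\xi_j)=0$, and
$\xi_{j+1}=\xi_jX[z]$. If either function is undefined on $\xi_j$, or $z$ has been
examined before, there is no step $j$ and the run is finite. The rule is
\emph{total} if all its runs are infinite.

We write $Q^*$ for the sequence of selected bits, in order of selection. The
positions which are never selected, whether rejected or never examined, are
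$p_0<p_1<\cdots$, and $N[i]=X[p_i]$. Either of $Q^*$ and $N$ may be finite.
\end{definition}

A small example shows what can go wrong. Divide the positions into triples. In
each triple reject the middle position; then select the first position if the
middle bit was $0$, and the last position if it was $1$. The pair of bits left
behind is never $10$, so $N$ is never random. The next definition records
selections of the kind responsible, and also those which come late.

\begin{definition}\label{disorder}
Fix a rule and its run on $X$, and let $1\le n\le|N|$.

A selected position $z$ \emph{crosses} $y$ if $z<y$ and $y$ was rejected before
$z$ was selected. A \emph{crossing} is a selected position which crosses some
position. Let $I_n$ be the set of positions which cross at least one of
$p_0,\dots,p_{n-1}$, and let $r_n=|I_n|$. Number the elements of
$I_n\cup\{p_0,\dots,p_{n-1}\}$ in increasing order from $0$ to $n+r_n-1$. The
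\emph{crossing pattern} $J_n$ is the set of numbers given to elements of $I_n$.

A \emph{threshold} for an infinite run is a partial $Z$-recursive function
$H:\strings\to\NN$ such that the values $H(\xi_0),H(\xi_1),\dots$ are defined,
nondecreasing and unbounded. A selection at step $j$ is \emph{late} if
$F(\xi_j)<H(\xi_j)$. Let $\ell_n$ be the number of positions below $p_{n-1}$
which are selected late.
\end{definition}

Every infinite run has a threshold, for instance $H(\xi)=|\xi|$, and $\ell_n$
never exceeds the number of selected positions below $p_{n-1}$. A bounded rule in
the sense of \cite[Definition 4.1]{Kautz} comes with a threshold $H$ such that
$G(\xi)=1$ exactly when $F(\xi)\ge H(\xi)$. It makes no late selections. It also
makes no crossings, for if $y$ is rejected at step $i$ and $z$ is selected at step
$j>i$, then $y<H(\xi_i)\le H(\xi_j)\le z$. This last argument does not use the
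unboundedness of $H$.

\begin{theorem}\label{main}
Let a rule recursive in $Z$ be run on $A$, and suppose $Q^*$ and $N$ are infinite.
The following hold for all $n\ge1$, with constants independent of $n$.
\begin{enumerate}
\item[(i)] If $A$ is $1$-random relative to $Z$ and $H$ is any threshold for the
run, then
\[ K^{Q^*\oplus Z}(N\res n)\ \ge\ n-C(J_n,\ell_n\mid n)-O(1). \]
\item[(ii)] If $A$ is computably random relative to $Z'$, then
\[ K^{Q^*\oplus Z}(N\res n)\ \ge\ n-C(J_n\mid n)-O(1). \]
\item[(iii)] If $k\ge2$ and $A$ is $k$-random relative to $Z$, then
\[ K^{Q^*\oplus Z^{(k-1)}}(N\res n)\ \ge\ n-C(J_n\mid n)-O(1). \]
\end{enumerate}
\end{theorem}

Given $n$, the pair $(J_n,\ell_n)$ is described by a self-delimiting code for
$r_n$, then the index of $J_n$ among the $r_n$-element subsets of
$\{0,\dots,n+r_n-1\}$, then $\ell_n$ in binary. Thus (i) implies (\ref{numeric}).
For a bounded rule $J_n=\emptyset$ and $\ell_n=0$, so (i) says that $N$ is
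$1$-random relative to $Q^*\oplus Z$. This gives \cite[Theorem 4.5]{Kautz} on
taking for $Z$ the join of the two oracles there. (The case of finite $Q^*$ is
trivial, since $N$ and $A$ then have a common tail.) More generally we have the
following.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose the run on $A$ has only finitely
many crossings.
\begin{enumerate}
\item[(i)] If $A$ is $1$-random relative to $Z$, then for any threshold
\[ K^{Q^*\oplus Z}(N\res n)\ge n-\log(\ell_n+1)-O(1). \]
\item[(ii)] If $A$ is computably random relative to $Z'$, then $N$ is $1$-random
relative to $Q^*\oplus Z$.
\item[(iii)] If the rule is recursive, $k\ge2$ and $A$ is $k$-random, then $N$ is
$k$-random relative to $Q^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
The sets $I_n$ and $J_n$ are eventually constant, so (i) and (ii) follow from
Theorems \ref{main} and \ref{facts}(i). In (iii) we find in the same way that $N$
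is $1$-random relative to $Q^*\oplus0^{(k-1)}$. An infinite sequence selected by a
recursive rule from a $k$-random sequence is $k$-random
\cite[Theorem 4.2]{Kautz}. Now apply Theorem \ref{facts}(iv) to $Q^*$, and then
Theorem \ref{facts}(iii).
\end{proof}

A rule which rejects nothing makes no crossings. So if an oracle machine, with no
bound on its time, queries an infinite and coinfinite set of positions of a
sequence computably random relative to $0'$, then the unqueried bits are
$1$-random relative to the answers it receives.

We separate out the part of the proof of Theorem \ref{main} which concerns only
descriptions.

\begin{lemma}\label{counting}
For every oracle $W$ there are sets $\Gamma_c$ of triples $(\tau,\sigma,a)$,
uniformly r.e.\ in $W$, where $\tau$ and $\sigma\neq\lambda$ are strings and $a$
is a finite object, such that
\begin{equation}\label{weight}
\sum_{(\tau,\sigma,a)\in\Gamma_c}2^{-|\tau|-|\sigma|}\le2^{-c},
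\end{equation}
and such that whenever $K^{Y\oplus W}(\sigma)+C(a\mid|\sigma|)<|\sigma|-c$, there
is a $\tau\sqsubseteq Y$ with $(\tau,\sigma,a)\in\Gamma_c$.
\end{lemma}

\begin{proof}
Let $\Delta$ consist of the triples $(w,\tau,\sigma)$ such that for some $Y$ we
have $U^{Y\oplus W}(w)=\sigma$, and $\tau$ is the shortest initial segment of $Y$
containing all the bits of $Y$ used in this computation. The set $\Delta$ is
r.e.\ in $W$. For each $Y$ and $w$ it contains at most one triple
$(w,\tau,\sigma)$ with $\tau\sqsubseteq Y$, and contains one exactly when
$U^{Y\oplus W}(w)$ converges. Integrating Kraft's inequality over $Y$ gives
\[ \sum_{(w,\tau,\sigma)\in\Delta}2^{-|w|-|\tau|}\le1. \]
Put $(\tau,\sigma,a)$ into $\Gamma_c$ if $C(a\mid|\sigma|)<|\sigma|-|w|-c$ for some
$w$ with $(w,\tau,\sigma)\in\Delta$. Each member of $\Delta$ accounts for fewer
than $2^{|\sigma|-|w|-c}$ triples, so it contributes at most $2^{-|w|-|\tau|-c}$
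to the sum in (\ref{weight}). For the last assertion let $w$ be a shortest program
for $\sigma$ relative to $Y\oplus W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For strings $\tau,\sigma$ with $n=|\sigma|\ge1$ and a finite set $J$, let
\[
\EE(\tau,\sigma,J)=\{X:\text{ the run on $X$ has }\tau\sqsubseteq Q^*,\
\sigma\sqsubseteq N\text{ and }J_n=J\}.
\]
The idea is that someone who knows the crossing pattern can tell, just before a
rejected bit is read, whether it will end up in $N\res n$ and in which place. So
on $\EE(\tau,\sigma,J)$ there are $|\tau|+n$ bits which can be predicted. The next
claim expresses this. Its proof is left to the end of the section.

\begin{claim}\label{key}
For every rule recursive in $Z$ the following hold, uniformly in $\tau,\sigma,J$.
\begin{enumerate}
\item[(a)] $\EE(\tau,\sigma,J)$ is the union of a uniform sequence of
$\Pi^Z_1$-classes.
\item[(b)] There is a $Z'$-computable probability measure $\mu_{\tau,\sigma,J}$
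such that
\[ \mu_{\tau,\sigma,J}(\BB)\ge2^{|\tau|+|\sigma|}\Pr(\BB) \]
for every Borel $\BB\subseteq\EE(\tau,\sigma,J)$. In particular
$\Pr(\EE(\tau,\sigma,J))\le2^{-|\tau|-|\sigma|}$.
\end{enumerate}
\end{claim}

For part (i) we need open classes. Knowing $\ell_n$ lets us recognize when the
first $n$ nonselected positions have settled. Counting the changes of a test
component in this way is familiar from Demuth tests and from the balanced tests
of \cite{FHMNN}.

\begin{claim}\label{open}
Let $H$ be a threshold for the run on $A$. There are uniformly
$\Sigma^Z_1$-classes $\OO(\tau,\sigma,J,\ell)$ of measure at most
$2^{-|\tau|-|\sigma|}$ such that $A\in\OO(\tau,N\res n,J_n,\ell_n)$ for all
$n\ge1$ and all $\tau\sqsubseteq Q^*$.
\end{claim}

\begin{proof}[Proof of Claim \ref{open}]
Let $n=|\sigma|$. We modify the rule so that it may \emph{lock}. Before step $j$,
if it has not yet locked, the modified rule computes $H(\xi_j)$ and the $n$th
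smallest position $v$ not yet selected. It locks at $v$ if $v<H(\xi_j)$ and
exactly $\ell$ positions below $v$ have so far been selected late. Once locked at
$v$, it diverges instead of selecting a position $\le v$. In all other respects
it copies the original rule. This is again a rule recursive in $Z$.

Let $\OO(\tau,\sigma,J,\ell)$ consist of those $X$ on which the modified rule
locks and which lie in the class $\EE(\tau,\sigma,J)$ of the modified rule. The
measure bound follows from Claim \ref{key}(b). At the moment of locking, the
positions $p_0,\dots,p_{n-1}$ and the set $I_n$ of the modified run are final.
Since $\tau\sqsubseteq Q^*$ is also seen at a finite stage, the class is
uniformly $\Sigma^Z_1$.

Now consider the original run on $A$, with $\ell=\ell_n$. The locking condition
holds for all large $j$, so the modified rule locks, say before step $j$ and at
$v$. Clearly $v\le p_{n-1}$. Suppose the original rule selects some $z\le v$ at a
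step $j'\ge j$. Then $z<H(\xi_j)\le H(\xi_{j'})$, so the selection is late, and
$z<p_{n-1}$ because $p_{n-1}$ is not selected. This makes $\ell_n+1$ late
selections below $p_{n-1}$, which is impossible. Hence the two runs on $A$
coincide, and the claim follows.
\end{proof}

We now prove the three parts. Take the sets $\Gamma_c$ of Lemma \ref{counting},
with $W=Z$ for (i) and (ii) and $W=Z^{(k-1)}$ for (iii). Let $a_n=(J_n,\ell_n)$ in
case (i) and $a_n=J_n$ otherwise, and discard the triples whose last component is
not of the corresponding form. Suppose the inequality to be proved fails. Then
\begin{equation}\label{failure}
\text{for every $c$ there are $n$ and $\tau\sqsubseteq Q^*$ with }
(\tau,N\res n,a_n)\in\Gamma_c .
\end{equation}

For (i), let $\mathcal S_c$ be the union of the classes $\OO(\tau,\sigma,J,\ell)$
with $(\tau,\sigma,(J,\ell))\in\Gamma_c$. These classes $\mathcal S_c$ are
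uniformly $\Sigma^Z_1$, have measure at most $2^{-c}$ by (\ref{weight}), and
contain $A$ by (\ref{failure}). So $A$ is not $1$-random relative to $Z$.

For (iii), let $\mathcal S_c$ be the union of the classes $\EE(\tau,\sigma,J)$ with
$(\tau,\sigma,J)\in\Gamma_c$. Membership in $\Gamma_c$ is a $\Sigma^Z_k$ condition
and the classes $\EE(\tau,\sigma,J)$ are uniformly $\Sigma^Z_2$. Since $k\ge2$, the
$\mathcal S_c$ are uniformly $\Sigma^Z_k$. Again they have measure at most $2^{-c}$
and contain $A$, so $A$ is not $k$-random relative to $Z$.

For (ii), define a measure
\[
\nu=\sum_{c\ge0}\ \sum_{(\tau,\sigma,J)\in\Gamma_{2c}}
2^{\,c-|\tau|-|\sigma|}\,\mu_{\tau,\sigma,J}.
\]
By (\ref{weight}) the coefficients have sum at most $2$. They can be enumerated
recursively in $Z$, so $Z'$ can find a finite set of terms whose omitted
coefficients have sum less than any given positive rational. Hence $\nu$ is
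$Z'$-computable. Fix $c$. By (\ref{failure}) and Claim \ref{key}(a), there are a
triple $(\tau,\sigma,J)\in\Gamma_{2c}$ and a $\Pi^Z_1$-class $\PP$ with
$A\in\PP\subseteq\EE(\tau,\sigma,J)$. By Theorem \ref{facts}(ii), $A$ is $1$-random
relative to $Z$. For the string $\alpha\sqsubseteq A$ given by Lemma
\ref{density}, Claim \ref{key}(b) yields
\[
2^{|\alpha|}\nu(\Ext(\alpha))\ \ge\ 2^{|\alpha|+c}\Pr(\PP\cap\Ext(\alpha))
\ \ge\ 2^{c-1}.
\]
So a $Z'$-computable martingale is unbounded along $A$, contrary to the hypothesis.
This proves the theorem, subject to Claim \ref{key}.
\end{proof}

\begin{proof}[Proof of Claim \ref{key}]
Write $\EE=\EE(\tau,\sigma,J)$ and $n=|\sigma|$.

(a) For $j,t\in\NN$ consider the class of $X$ with three properties. The first $j$
steps of the run are completed in computation time $t$. If the run ended after
these steps, we would have $\tau\sqsubseteq Q^*$, $\sigma\sqsubseteq N$ and
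$J_n=J$. No later step selects a position at or below the value that $p_{n-1}$
would then have. The first two properties are decidable from $X\oplus Z$ and the
third is $\Pi^Z_1$. Every element of $I_n$ lies below $p_{n-1}$, and whether one
position crosses another is settled when the former is selected. So the union of
these classes is $\EE$.

(b) For $E\subseteq\NN$, let the \emph{$E$-rank} of a position $z$ be the number of
positions below $z$ which are not in $E$. Let $\kappa_0<\dots<\kappa_{n-1}$ be the
first $n$ natural numbers not in $J$. We define a map $\Phi$ which overwrites some
bits of its input $Y$ with bits of $\tau$ and $\sigma$.

\medskip\noindent\textbf{Construction of $\Phi(Y)$.}
Simulate the rule, supplying an answer for each examined position. Keep a set $E$
and a set of \emph{marked} positions, both initially empty. When the rule examines
$z$, there are two cases.
\begin{description}
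\item[Case 1:] $z$ is selected, and there have been $h$ earlier selections. Answer
$\tau[h]$ if $h<|\tau|$, and $Y[z]$ otherwise. Put $z$ into $E$ unless some marked
position is greater than $z$.
\item[Case 2:] $z$ is rejected. If the current $E$-rank of $z$ is $\kappa_i$ for
some $i<n$, answer $\sigma[i]$ and mark $z$. Otherwise answer $Y[z]$.
\end{description}
Let $E_\infty$ be the set of positions ever put into $E$ in this finite or
infinite simulation. If $z$ is examined, let $\Phi(Y)[z]$ be the answer given. If
$z$ is never examined, let $\Phi(Y)[z]=\sigma[i]$ when the $E_\infty$-rank of $z$
is $\kappa_i$ for some $i<n$, and $\Phi(Y)[z]=Y[z]$ otherwise.

\medskip
Let $\mu_{\tau,\sigma,J}(\BB)=\Pr(\Phi^{-1}(\BB))$. The string $\Phi(Y)\res m$ is
determined by the truth values, for $z<m$ and $b\in\{0,1\}$, of the conditions
``$z$ is examined and answered $b$'', ``$z\in E_\infty$'' and ``$Y[z]=1$''. Each is
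a $\Sigma^Z_1$ condition on $Y$. So $\Phi^{-1}(\Ext(\alpha))$ is uniformly a finite
Boolean combination of $\Sigma^Z_1$-classes, and $\mu_{\tau,\sigma,J}$ is a
uniformly $Z'$-computable probability measure.

For $X\in\EE$ let $D(X)$ be the list consisting of the first $|\tau|$ positions
selected in the run on $X$, followed by $p_0,\dots,p_{n-1}$. These positions are
distinct, and the bits of $X$ in them spell $\tau\sigma$. We show that
\begin{equation}\label{restore}
\text{if $X\in\EE$ and $Y$ agrees with $X$ outside $D(X)$, then $\Phi(Y)=X$.}
\end{equation}
In what follows $p_i$ and $I_n$ refer to the run on $X$. Let $E^*$ be the set of
positions selected in that run which are not in $I_n$. The positions up to
$p_{n-1}$ outside $E^*$ are exactly those of $I_n\cup\{p_0,\dots,p_{n-1}\}$. Since
$J_n=J$, we have two facts:
\begin{enumerate}
\item[(R1)] for $i<n$, the $E^*$-rank of $p_i$ is $\kappa_i$;
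\item[(R2)] if $z>p_{n-1}$ and $E\subseteq E^*$, the $E$-rank of $z$ exceeds
$\kappa_{n-1}$.
\end{enumerate}
We prove by induction on the number of steps that the simulation has the same
history as the run on $X$, that the marked positions are those of
$p_0,\dots,p_{n-1}$ rejected so far, and that $E$ consists of the elements of $E^*$
selected so far. This is true at the start. Suppose it is true when $z$ is about
to be examined.

In Case 1 the answer is $X[z]$: for the first $|\tau|$ selections because
$\tau\sqsubseteq Q^*$, and for later ones because $z\notin D(X)$. Some marked
position exceeds $z$ exactly when $z\in I_n$, so $z$ enters $E$ exactly when
$z\in E^*$.

In Case 2, suppose first that $z=p_i$ with $i<n$. A position below $z$ which is
selected later will cross $z$, and so belongs to $I_n$. Hence $E$ already agrees
with $E^*$ below $z$. By (R1), $z$ is marked and the answer is $\sigma[i]=X[z]$.
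Otherwise $z>p_{n-1}$, since a rejected position is never selected. By (R2), $z$ is
not marked and the answer is $Y[z]=X[z]$. This completes the induction.

It follows that $\Phi(Y)$ agrees with $X$ on the examined positions and that
$E_\infty=E^*$. An unexamined position is either some $p_i$ with $i<n$ or is
greater than $p_{n-1}$, and by (R1) and (R2) it too receives its value in $X$.
This proves (\ref{restore}).

Finally let $\BB\subseteq\EE$ be Borel. By splitting $\BB$ into countably many
Borel pieces, we may assume that $D(X)$ is the same list $D$ for all $X\in\BB$.
All members of $\BB$ then agree on $D$. So the class of $Y$ which agree outside $D$
with some member of $\BB$ has measure $2^{|\tau|+n}\Pr(\BB)$. By (\ref{restore})
it is contained in $\Phi^{-1}(\BB)$.
\end{proof}

\section{Limits of independence}\label{limits}

All rules and thresholds in this section are recursive. We first consider late
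selections, using rules which reject nothing and so make no crossings.

\begin{theorem}\label{late}
Let $g$ be a recursive order. There are a total rule which rejects nothing, with
$F(\xi)$ depending only on $|\xi|$, and a $1$-random $A$, such that $N$ is infinite
and not $1$-random, and for every threshold there are infinitely many $n$ with
\[ K(N\res n)\le n-\log(\ell_n+1)+g(\ell_n). \]
\end{theorem}

Here $\ell_n\to\infty$, by Corollary \ref{cor}(i). Applying the theorem to
$\lfloor g/2\rfloor$, we see that $\log(\ell_n+1)$ cannot be replaced by
$\log(\ell_n+1)-g(\ell_n)$ in that corollary or in (\ref{numeric}).

\begin{proof}
Each selection shifts the later bits of $N$ by one place, and so gives a new chance
for $N$ to be zero in prescribed places. We go on selecting until this outcome is
compatible with the randomness of $A$.

Put $\delta_{-1}=1/2$ and $q_{-1}=0$. For $k\ge0$ let
$a_k=\lceil2/\delta_{k-1}\rceil$ and $c_k=(q_{k-1}+1)a_k$, let $d_k>2k$ be least
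with $g(2^{d_k-k})\ge k+c_k$, and put
\[
t_k=a_k2^{d_k},\qquad \delta_k=\frac{\delta_{k-1}}{2t_k},\qquad
q_k+1=(q_{k-1}+1)t_k=c_k2^{d_k}.
\]
Divide $\NN$ into consecutive blocks. Block $k$ consists of a \emph{reservoir} of
$q_k$ positions followed by $d_k$ \emph{windows} of $q_k+1$ positions each. For
$s\le q_k$ let $\TT_{k,s}$ be the class of $X$ such that $X[x+s]=0$ whenever $x$ is
the first position of a window of block $k$. For fixed $k$ these are independent
events of probability $2^{-d_k}$.

Let $\PP$ be a $\Pi^0_1$-class of $1$-random sequences with $\Pr(\PP)\ge1/2$,
written as the intersection of a decreasing recursive sequence of clopen classes
$\PP_t$. Let $s_k$ denote the current number of positions selected from
reservoirs $0,\dots,k$. At stage $t$, find the least $k\le t$, if any, with
\[ \Pr(\PP_t\cap\TT_{0,s_0}\cap\dots\cap\TT_{k,s_k})<\delta_k. \]
This $k$ \emph{acts} by selecting the least unused position of its reservoir.

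We claim that $k$ acts fewer than $t_k$ times in any period in which no smaller
index acts. As long as this holds, induction on $k$ gives
$s_k\le q_{k-1}+(q_{k-1}+1)(t_k-1)=q_k$, so the construction is well defined.
Suppose it first fails at stage $t$, for the index $k$. The class
$\mathcal R=\PP_t\cap\bigcap_{i<k}\TT_{i,s_i}$ has measure at least $\delta_{k-1}$,
by the minimality of $k$ or, for $k=0$, by the choice of $\PP$. During the period
$s_0,\dots,s_{k-1}$ were constant, and $k$ was called on to act with $t_k$
different values $s\le q_k$ of $s_k$. For each of them
$\Pr(\mathcal R\cap\TT_{k,s})<\delta_k$. Therefore
\[
\Pr(\mathcal R)<t_k\delta_k+(1-2^{-d_k})^{t_k}
\le\delta_{k-1}/2+\exp(-a_k)\le\delta_{k-1},
\]
a contradiction.

From now on let $s_k$ denote its final value. Each class
$\PP\cap\bigcap_{i\le k}\TT_{i,s_i}$ has measure at least $\delta_k$, so by
compactness some $A$ lies in all of them. Let $N$ be $A$ with the selected positions
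deleted; it is infinite because the windows are untouched. If $x$ begins a window of
block $k$, exactly $s_k$ positions below $x+s_k$ are selected, so
$N[x]=A[x+s_k]=0$. Let $n_k-1$ be the first position of the last window of block
$k$. To describe $N\res n_k$ it suffices to give $k$ and $n_k-d_k$ bits, so for
large $k$
\[ K(N\res n_k)\le n_k-(d_k-k). \]
Since $d_k-k>k$, the sequence $N$ is not $1$-random. Hence infinitely many positions
are selected, and listing them in order of selection defines a total rule.

For any threshold, $\ell=\ell_{n_k}$ is at most $s_k\le q_k$. If $\ell<2^{d_k-k}$,
then $\log(\ell+1)\le d_k-k$. Otherwise $g(\ell)\ge k+c_k$, while
$\log(\ell+1)\le d_k+\log c_k$. In both cases $\log(\ell+1)-g(\ell)\le d_k-k$, as
required.
\end{proof}

Next we show that the hypothesis of Corollary \ref{cor}(ii) cannot be replaced by
the next weaker one in Theorem \ref{facts}(ii). As in the separations of Schnorr
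from computable randomness by Wang \cite{Wang} and by Nies, Stephan and Terwijn
\cite{NST}, the proof hides zeros in a set too sparse for a Schnorr test to notice.
The additional task is to make a rule without an oracle leave behind only such
zeros.

\begin{theorem}\label{schnorr}
There are a total rule which rejects nothing and a sequence $A$, Schnorr random
relative to $0'$, such that $N$ is the infinite sequence $000\cdots$.
\end{theorem}

\begin{proof}
Let $\psi(e)=\varphi^{0'}_e(e)+1$, where $\varphi^{0'}_e$ is the $e$th partial
function recursive in $0'$. For each total $0'$-recursive $f$ there are infinitely
many $e$ with $\psi(e)$ defined and greater than $f(e)$. Choose a recursive
relation $R$ such that $\psi(e)=v$ if and only if $\exists x\forall y\,R(e,v,x,y)$.
Code quadruples bijectively by numbers at least as large as their entries. Let $V$
be the set of codes $\langle e,v,x,b\rangle$ such that $\forall y\,R(e,v,x,y)$ and
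$b$ is the least number for which
\[ (\forall x'<x)(\exists y<b)\ \neg R(e,v,x',y). \]
Then $V$ is co-r.e. It has exactly one element $m_e$ with first entry $e$ if
$\psi(e)$ is defined, and none otherwise; and $m_e\ge\psi(e)$.

Divide $\NN$ into consecutive blocks. If $m$ has first entry $e$, block $m$ consists
of $e+2$ \emph{flags} and one further position. At stage $t$ the rule selects the
flags of block $t$. Then, for each $m\le t$, it selects the last position of block
$m$, if it has not yet done so, provided that some flag of that block holds a $1$ or
that $m$ has been enumerated into the complement of $V$ by stage $t$. The rule is
total. The nonselected positions are the last positions of those blocks $m\in V$
whose flags all hold $0$.

List the total nondecreasing $0'$-recursive functions, noneffectively, as
$f_0,f_1,\dots$. Let $L(e)=\sum_{e'\le e}(e'+3)$. Choose $e_0<e_1<\cdots$ in the
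domain of $\psi$ with $m_{e_i}>f_k(2L(e_i))$ for all $k\le i$, and let $S$ be the
union of the blocks $m_{e_i}$. Block $m$ begins at a position $\ge m$. So if $i\ge k$
and block $m_{e_i}$ meets $[0,f_k(j))$, then $f_k(2L(e_i))<f_k(j)$, and hence
$L(e_i)<j/2$. The blocks $m_{e_0},\dots,m_{e_i}$ have at most $L(e_i)$ positions in
all. It follows that for each $k$,
\begin{equation}\label{sparse}
|S\cap[0,f_k(j))|\le j/2\quad\text{for all large }j.
\end{equation}

Let $\rho$ be the distribution of a sequence which is $0$ on $S$ and is given by
fair coin tosses elsewhere. Fix a $0'$-computable martingale $d$ and a
$0'$-recursive order $h$, and let $f(j)$ be the least $m$ with $h(m)\ge2^{j+1}$.
Let $\mathcal G_j$ be the class of $X$ with $d(X\res m)\ge2^j$ for some $m<f(j)$.
If $d(X\res m)\ge h(m)$ infinitely often, then $X$ lies in infinitely many
$\mathcal G_j$. Membership in $\mathcal G_j$ depends only on the first $f(j)$ bits,
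so by (\ref{sparse}) and Ville's inequality, for large $j$,
\[ \rho(\mathcal G_j)\le2^{j/2}\Pr(\mathcal G_j)\le d(\lambda)2^{-j/2}. \]
There are countably many pairs $(d,h)$, so by the Borel-Cantelli lemma
$\rho$-almost every sequence is Schnorr random relative to $0'$. Also, with
$\rho$-probability at least $1-\sum_e2^{-e-2}=1/2$, every block $m\in V$ outside $S$
has a flag holding $1$. Take $A$ with both properties. Its nonselected positions
are exactly the last positions of the blocks $m_{e_i}$, and all of these hold $0$.
\end{proof}

We turn to crossings. The remaining two results apply to all $1$-random sequences,
so a stronger randomness assumption does not help. The first shows that neither
the binomial term in (\ref{numeric}) nor the complexity term in any part of Theorem
\ref{main} can be multiplied by a constant less than one.

\begin{theorem}\label{crossing}
Let $0<\epsilon<1$. There is a total rule, with a threshold for which no selection
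is late, such that for every $1$-random $A$ the sequences $Q^*$ and $N$ are
infinite, $r_n/n$ has a positive limit, and for all large $n$
\[ K(N\res n)\le n-(1-\epsilon)\log\binom{n+r_n}{r_n}. \]
\end{theorem}

\begin{proof}
Choose an integer $b$ with $b-4\ge(1-\epsilon)(b+4)$ and let $M=2^b$. The
\emph{splices} of $u,v\in\{0,1\}^M$ are the words $u[0..k-1]\,v[k..M-1]$ for
$0\le k\le M$. If $u$ and $v$ differ in $D$ places, there are $D+1$ distinct
splices. Number the words of length $M$ from $0$ to $2^M-1$, and call the splice with
the least number the \emph{best} one. Under a uniformly random numbering its expected
number is $(2^M+1)/(D+2)-1\le2^M/(D+1)$. For uniformly random $u,v$ the mean of
$1/(D+1)$ is at most $2/(M+1)$. So we can fix a numbering for which the number of
the best splice has mean at most $2^{M-b+1}$. Encode the word numbered $i$ by
$\lfloor i/2^{M-b}\rfloor$ ones, a zero, and the remainder of $i$ modulo $2^{M-b}$ in
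$M-b$ bits. This is a prefix code, and the best splice has mean code length at most
$M-b+3$.

The rule works through consecutive blocks of length $3M+2$; number the positions of
a block $0,\dots,3M+1$. It rejects the positions not divisible by $3$. For $i<M$ let
$u[i]$ and $v[i]$ be the bits found at $3i+1$ and $3i+2$. It then selects position
$3k$, for the least $k$ giving the best splice, and goes to the next block. The first
position of the current block is a threshold with no late selections. The selected
position crosses $3M+1$, so $r_n=n/(3M+1)+O(1)$.

Among the $3M+1$ bits which remain of a block, the one in place $3i+1$ is $u[i]$ if
$i<k$ and $v[i]$ if $k\le i<M$. These places therefore spell the best splice. Encode
it as above and give the other bits literally. In a $1$-random sequence all blocks
of length $3M+2$ have the same limiting frequency, so
\[ K(N\res n)\le n-(b-3)r_n+o(n)\le n-(b-4)r_n \]
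for large $n$. On the other hand
$\binom{n+r}{r}\le(\mathrm e(n+r)/r)^r$ and $\mathrm e(3M+2)<16M$, so
$\log\binom{n+r_n}{r_n}\le(b+4)r_n$ for large $n$. The theorem follows from the
choice of $b$.
\end{proof}

With enough crossings, $N$ can be random and yet completely determined by $Q^*$. The
proof uses a recurrent stack, in the spirit of Meshalkin's coding \cite{Mesh}.

\begin{theorem}\label{copy}
For every $1$-random $A$ there is a rule, not necessarily total, whose run on $A$
has $Q^*$ infinite and $N=Q^*$.
\end{theorem}

\begin{proof}
We first describe a process which arranges the bits of a sequence $Y$ so as to spell
a target sequence $T$. It keeps a list, initially empty, consisting of a
\emph{finished part} $T\res i$ followed by a \emph{stack}. A \emph{move} is as
follows. If the stack is nonempty and its leftmost bit equals $T[i]$, that bit joins
the finished part. Otherwise the next bit of $Y$ is inserted between the two parts;
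it joins the finished part if it equals $T[i]$, and the stack if not. Note that the
place of insertion is chosen before the bit is read, and that all bits in the stack
are equal. A \emph{round} ends whenever a move leaves the stack empty. Each round
lengthens the finished part.

Let $T$ and $Y$ be independent and uniformly distributed, and observe the height of
the stack each time the finished part grows. While the height is positive, its next
change is $-1$ with probability $1/2$. Otherwise the change is the number of failures
before the first success in fair coin tossing, which has mean $1$. The height thus
follows a random walk of mean zero with no step below $-1$. Such a walk is recurrent,
so almost surely every round ends. The first $L$ moves depend only on $T\res L$ and
$Y\res L$. Hence, given $c$, we can compute numbers $L_k\ge1$ such that rounds
$0,\dots,k$ take more than $L_k$ moves with probability at most $2^{-c-k-1}$.

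Rule number $c$ carries out this process with the selected bits as $T$ and the
rejected bits, in order of examination, as $Y$. To begin round $k$ it selects the
first $L_k$ unexamined positions, so that $T\res L_k$ is known, and reserves the next
$2^{L_k}-1$ positions. To insert a bit, it rejects the middle position of the
interval of unexamined reserved positions lying between the finished part and the
stack. This splits an interval of size $2^s-1$ into two of size $2^{s-1}-1$, so there
is room for $L_k$ insertions. If the round has not ended when $L_k$ moves have been
made in all, the rule gives up and diverges. Otherwise, when the round ends, it
selects the reserved positions still unexamined and goes on to round $k+1$.

If the rule never gives up, every position is examined, and the rejected bits in order
of position spell $T$. So $N=Q^*$, and this sequence is infinite. On a uniformly
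random input, each examined bit is a fresh coin toss whose assignment to $T$ or $Y$
is made before it is read. Therefore $T$ and $Y$, completed by further coin tosses if
finite, are independent and uniform. The rule thus gives up with probability at most
$\sum_k2^{-c-k-1}=2^{-c}$. The inputs on which it gives up form a $\Sigma^0_1$-class,
uniformly in $c$. Since $A$ is $1$-random, there is a $c$ for which rule $c$ never
gives up on $A$.
\end{proof}

\end{document}
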